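# Model-free guarantees for graph clustering: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wan and Meilă proved that two clusterings of a graph are close whenever both yield a well-fitting Preference Frame Model, however the graph was generated. Their proof relies on the Davis–Kahan theorem and on a local equivalence theorem for distances between clusterings. We give a proof of about one page that invokes neither, and no other external theorem. It covers the full statement, with the same constant, as well as the companion theorem for the Stochastic Block Model. It also yields a guarantee that does not deteriorate with the number of clusters or with their imbalance.

## 1 Introduction: clustering guarantees from a single angle

Most guarantees for community detection assume that the graph was sampled from a block model. Wan and Meilă [8] replaced this assumption by one that can be checked. They fit a model to the observed graph and a clustering $\mathcal C$, and show that if the fit is good, then every other clustering with a good fit is close to $\mathcal C$. Their main theorem does this for the *Preference Frame Model (PFM)*, and a second theorem does it for the *Stochastic Block Model (SBM)*.

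The hypothesis of these theorems is in the spectral norm. The proof in [8] passes to the Frobenius norm, and then needs a theorem of Meilă [5] to match the clusters.

We stay in the spectral norm. A good fit bounds the largest angle between the subspaces of the two clusterings. Applied to the centered indicator vector of one cluster, this bound says that the cluster makes up more than half of some cluster of the other clustering. Two disjoint sets cannot both make up more than half of the same set, so the matching is immediate.

## 2 Background: graphs, clusterings and subspaces

**Graphs and Laplacians.** A graph $\mathcal G$ on $n$ nodes is given by a symmetric non-negative matrix $\hat A$ with degrees $\hat d_i=\sum_j\hat A_{ij}>0$. Put $\hat D=\operatorname{diag}\{\hat d_i\}$ and $\hat L=\hat D^{-1/2}\hat A\hat D^{-1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Clusterings.** All clusterings have $K$ non-empty clusters. We take $K\ge2$, since for $K=1$ there is nothing to prove. Fix node weights $w_i>0$ with sum 1. For cluster $k$ of $\mathcal C$, let $z_k\in\mathbb R^n$ have entries $\sqrt{w_i}$ on the cluster and 0 elsewhere. These vectors are orthogonal. Let $P$ be the orthogonal projection onto their span, and define $z'_l$ and $P'$ from $\mathcal C'$ in the same way. Then
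$$p_k=\|z_k\|^2,\qquad p'_l=\|z'_l\|^2,\qquad p_{kl}=z_k^Tz'_l$$
are the weights of the clusters and of their intersections. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest $p_k$. The *misclassification error distance* is
$$\operatorname{dist}_w(\mathcal C,\mathcal C')=1-\max_{\pi}\sum_k p_{k\pi(k)},\tag{1}$$
where $\pi$ ranges over the permutations of $\{1,\dots,K\}$. It is written $\operatorname{dist}_{\hat d}$ when $w_i=\hat d_i/\sum_j\hat d_j$, and $\operatorname{dist}$ when $w_i=1/n$.

**The largest angle.** For orthogonal projections $Q,R$ of rank $K$, let $\rho(Q,R)=\|(I-R)Q\|$. This is the sine of the largest angle between their ranges. If $S$ is a third such projection, then
$$\rho(Q,R)=\rho(R,Q),\qquad \rho(Q,R)\le\rho(Q,S)+\rho(S,R).\tag{2}$$
For the first, write $Q=XX^T$ and $R=WW^T$, where $X,W$ have $K$ orthonormal columns. By Pythagoras, $\rho(Q,R)^2=1-\sigma_{\min}(W^TX)^2$, and the square matrix $W^TX$ has the same singular values as its transpose. For the second, take norms in $(I-R)Q=(I-R)(I-S)Q+(I-R)SQ$.

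## 3 Main theorem: statements and proof steps for PFM, SBM

### 3.1 The theorem for PFM

**The fitted model.** Here the weights are proportional to the degrees. Order the eigenvalues of $\hat L$ so that $|\hat\lambda_1|\ge\dots\ge|\hat\lambda_n|$, and write its spectral decomposition as
$$\hat L=\hat Y\hat\Lambda\hat Y^T+\hat Y_{low}\hat\Lambda_{low}\hat Y_{low}^T,\qquad\hat\Lambda=\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_K).$$

**Assumption 1 (Eigengap)** $|\hat\lambda_K|>|\hat\lambda_{K+1}|$.

> **PFM estimator of [8]**
>
> 1. Let $Y_Z$ be the matrix with columns $z_k/\sqrt{p_k}$.
> 2. Take a singular value decomposition $Y_Z^T\hat Y=U\Sigma V^T$, and set $Y=Y_ZUV^T$.
> 3. Output the Laplacian $L=Y\hat\Lambda Y^T+(I-P)\hat L(I-P)$.

We use only the following immediate properties of this construction:
$$Y^TY=I,\qquad YY^T=P,\qquad LY=Y\hat\Lambda.\tag{3}$$

**Assumption 2 (Goodness of fit)** $\|\hat L-L\|\le\varepsilon$.

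**Theorem 1 (Wan and Meilă [8, Theorem 4])** *Let $\mathcal G$ satisfy Assumption 1, and let the Laplacians $L,L'$ fitted to $\mathcal C,\mathcal C'$ both satisfy Assumption 2. Put*
$$\varepsilon'=\frac{\varepsilon}{|\hat\lambda_K|-|\hat\lambda_{K+1}|},\qquad\delta=4(K-1)\varepsilon'^2,\qquad\delta_0=\frac{p_{\min}}{p_{\max}}.$$
*If $\delta\le\delta_0$, then $\operatorname{dist}_{\hat d}(\mathcal C,\mathcal C')\le p_{\max}\,\delta$.*

In [8] the theorem is written with the cluster volumes $C_{kk}$. The two forms are identical, because $p_k=C_{kk}/\sum_jC_{jj}$.

The proof has two steps, both carried out in full in the Supplement (Section 7). The first bounds the angle between the clusterings, by taking norms in one matrix identity.

**Proposition 2** *If Assumption 1 holds and $L,L'$ satisfy Assumption 2, then $\rho(P,P')\le2\varepsilon'$.*

The second turns the angle into a matching, by the majority argument of the Introduction. The graph plays no part in it.

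**Proposition 3** *For any weights and any two clusterings, let $\beta=(1-p_{\min})\,\rho(P,P')^2$. If $\beta<1/2$, then there is a permutation $\pi$ with $p_{k\pi(k)}\ge(1-\beta)\,p'_{\pi(k)}$ for every $k$. In particular, $\operatorname{dist}_w(\mathcal C,\mathcal C')\le\beta$.*

Theorem 1 then comes down to the inequality $1-p_{\min}\le(K-1)p_{\max}$.

### 3.2 The theorem for SBM

Now the weights are uniform. The SBM estimator of [8] replaces each block of $\hat A$ by its average, which gives $A=P\hat AP$. Let $\hat\lambda^A_K$ be the $K$-th largest singular value of $\hat A$. In [8] the $K\times K$ matrix of block averages is assumed non-singular. This implies $\operatorname{rank}\hat A\ge K$, so $\hat\lambda_K^A>0$, which is all we need.

**Theorem 4 (Wan and Meilă [8, Theorem 9])** *Suppose that $\hat\lambda^A_K>0$, $\|\hat A-P\hat AP\|\le\varepsilon$ and $\|\hat A-P'\hat AP'\|\le\varepsilon$. Put $\delta=4K\varepsilon^2/(\hat\lambda^A_K)^2$. If $\delta\le p_{\min}/p_{\max}$, then $\operatorname{dist}(\mathcal C,\mathcal C')\le p_{\max}\,\delta$.*

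## 4 The proof in perspective

### 4.1 Cluster validation without balance

The hypothesis of Theorem 1 becomes more demanding as $K$ grows or the clusters become unequal. The proof shows that this is unnecessary.

**Proposition 5** *In Theorem 1, replace the condition $\delta\le\delta_0$ by $(1-p_{\min})\,\varepsilon'^2<1/8$. Then*
$$\operatorname{dist}_{\hat d}(\mathcal C,\mathcal C')\le4\varepsilon'^2\Big(1-\sum_kp_k^2\Big)\le\frac{\delta}{K}.$$

Thus $\varepsilon'^2\le1/8$ suffices for every $K$ and all cluster volumes. For example, take the proportions $(.25,.12,.17,.18,.28)$ of the PFM experiment in [8]. Theorem 1 applies up to $\varepsilon'\approx0.16$ and gives the bound $4.48\,\varepsilon'^2$. Proposition 5 applies up to $\varepsilon'\approx0.37$ and gives $3.14\,\varepsilon'^2$.

### 4.2 The choice of norm, and the endpoint $\delta=\delta_0$

The proof in [8] ends with Theorem 9 of [5]. In the form quoted in [6], that result reads: if $\frac12\|P-P'\|_F^2\le\delta\le\delta_0$, then $\operatorname{dist}(\mathcal C,\mathcal C')\le p_{\max}\delta$. Consider six nodes of equal weight, with
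$$\mathcal C=\{1,2\},\{3,4\},\{5,6\},\qquad\mathcal C'=\{1,2,3,4\},\{5\},\{6\}.$$
Here $\frac12\|P-P'\|_F^2=K-\sum_{k,l}p_{kl}^2/(p_kp'_l)=1=\delta_0$, but the distance is $1/2>p_{\max}\delta_0=1/3$. So the quoted form fails at its endpoint. Theorem 1 itself holds at the endpoint, and our proof covers that case.

The example also explains the choice of norm. Merging two clusters and splitting a third costs only 1 in $\frac12\|P-P'\|_F^2$, however large $K$ is. The same operation makes $\rho$ equal to 1, its largest possible value.

## 5 Related work

The only earlier proof of Theorem 1 known to us is the one in [8]. It applies the Davis–Kahan theorem [2] and converts the result into Frobenius estimates for each clustering. It then combines the two estimates and invokes [5], whose proofs rest on geometric concavity arguments. Propositions 2 and 3 replace this whole chain, including the two imported theorems. Comparing both clusterings with $\hat Y$ is the idea of [8]. The computation behind Proposition 2 is the classical proof of the $\sin\theta$ theorem ([2], [1, Chapter VII]), which takes two lines in the case needed here. The facts in (2) are also standard.

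The closest work to Proposition 3 is by Sinop [7, Theorem 2.8], who shows that for uniform weights some permutation satisfies $1-p_{k\pi(k)}^2/(p_kp'_{\pi(k)})\le\rho(P,P')^2$ for all $k$. That the spectral norm controls a matching with no loss in $K$ is therefore already in [7]. His result needs no smallness condition and directly gives $\operatorname{dist}\le\rho(P,P')^2$, which with the $\sin\theta$ theorem would suffice for Theorem 4. Theorem 1 involves weights, and for equal volumes it requires the further factor $1-1/K$. Proposition 3 is a one-sided, weighted relative of Sinop's result, in which centering the indicator vector supplies this factor.

Obtaining a permutation from strict majorities is a familiar device; see for instance [3, Section 4.4]. Analyses of spectral clustering such as [4] instead match cluster centers, and repair the assignment when it is not a permutation.

## 6 Discussion

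The model-free guarantees of [8] rest on two elementary facts: a good fit makes one angle small, and a small angle gives each cluster a majority in a cluster of the other clustering. Only the first depends on the model. To obtain a guarantee for another model class, it is therefore enough to bound the angle between the subspace of a well-fitting clustering and one fixed $K$-dimensional subspace determined by the data. We do not claim that the constants in Proposition 5 are optimal.

## 7 Supplementary Material: proofs

**Proof of Proposition 2** Let $\hat P=\hat Y\hat Y^T$ and $E=\hat Y_{low}^TY$, so that $\|E\|=\rho(P,\hat P)$. By (3) and $\hat Y_{low}^T\hat L=\hat\Lambda_{low}\hat Y_{low}^T$,
$$E\hat\Lambda=\hat Y_{low}^TLY=\hat\Lambda_{low}E+\hat Y_{low}^T(L-\hat L)Y.$$
Since $\|\hat\Lambda^{-1}\|=1/|\hat\lambda_K|$, taking norms gives
$$|\hat\lambda_K|\,\|E\|\le\|E\hat\Lambda\|\le|\hat\lambda_{K+1}|\,\|E\|+\varepsilon.$$
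Hence $\rho(P,\hat P)\le\varepsilon'$. The same holds for $P'$, and (2) gives $\rho(P,P')\le2\varepsilon'$. □

**Proof of Proposition 3** The unit vector $u=\sum_kz_k=\sum_lz'_l$ is fixed by both $P$ and $P'$. Fix $k$ and let $x=z_k-p_ku$. Then $Px=x$ and $(I-P')x=(I-P')z_k$. Also $\|x\|^2=p_k(1-p_k)$, because $z_k^Tu=p_k$. The vectors $z'_l/\sqrt{p'_l}$ form an orthonormal basis of the range of $P'$, so
$$p_k-\sum_l\frac{p_{kl}^2}{p'_l}=\|(I-P')z_k\|^2=\|(I-P')Px\|^2\le\rho(P,P')^2\,p_k(1-p_k).\tag{4}$$
The right side is at most $\beta p_k$. Dividing by $p_k$, we get
$$\sum_l\frac{p_{kl}}{p_k}\cdot\frac{p_{kl}}{p'_l}\ge1-\beta.$$
The coefficients $p_{kl}/p_k$ are non-negative and sum to 1 over $l$. So some index $l=\pi(k)$ satisfies $p_{kl}/p'_l\ge1-\beta>1/2$.

Two disjoint clusters cannot each hold more than half the weight of cluster $l$ of $\mathcal C'$. Hence $\pi$ is injective, and so it is a permutation. Summing over $k$ gives $\sum_kp_{k\pi(k)}\ge(1-\beta)\sum_lp'_l=1-\beta$. □

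**Proof of Theorem 1** By Proposition 2, the inequality $1-p_{\min}\le(K-1)p_{\max}$, and $\delta\le\delta_0$,
$$\beta\le4(K-1)\,p_{\max}\,\varepsilon'^2=p_{\max}\delta\le p_{\min}\le1/K.$$
If $p_{\max}\delta<1/2$, Proposition 3 gives the claim. Otherwise $K=2$ and $p_{\max}\delta=1/2$. The sums in (1) for the two permutations then add up to 1, so the distance is at most $1/2$. □

This completes the proof of the main theorem.

**Proof of Theorem 4** Write $\hat AX=X\Lambda$, where $X$ holds orthonormal eigenvectors for $K$ eigenvalues of $\hat A$ of largest magnitude. Since $(I-P)A=0$,
$$(I-P)X=(I-P)(\hat A-A)X\Lambda^{-1}.$$
Hence $\rho(XX^T,P)\le\varepsilon/\hat\lambda^A_K$, and likewise for $P'$. By (2), $\rho(P,P')^2\le\delta/K\le1/2$, so $\beta<1/2$. Proposition 3 gives $\operatorname{dist}(\mathcal C,\mathcal C')\le\beta\le\delta/K\le p_{\max}\delta$. □

**Proof of Proposition 5** By Proposition 2 we have $\beta<1/2$. Let $\pi$ be the permutation of Proposition 3. Cluster $k$ holds a majority of cluster $\pi(k)$, so $p_{j\pi(k)}\le p_{k\pi(k)}$ for all $j$. Therefore $\sum_jp_{j\pi(k)}^2/p'_{\pi(k)}\le p_{k\pi(k)}$. Summing over $k$ and using (4),
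$$\operatorname{dist}_{\hat d}(\mathcal C,\mathcal C')\le1-\sum_{j,l}\frac{p_{jl}^2}{p'_l}\le4\varepsilon'^2\sum_jp_j(1-p_j).$$
Finally, $\sum_jp_j(1-p_j)=1-\sum_jp_j^2\le(K-1)/K$. □
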